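# Near-Optimal Action Dependency Graphs: A Treewidth Barrier and Tight Bounds on Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Tang and Jing showed that every coordination graph (CG) has an action dependency graph (ADG), of in-degree at most its treewidth, under which all locally optimal deterministic policies are globally optimal. We ask how many parents can be saved when near-optimality is enough. We choose the ADG from the CG alone, assume nonnegative local payoffs, and judge an ADG by its worst local optimum. In the worst case only a constant factor can be saved, even on very sparse CGs. For all $k\ge1$ and $\delta>0$, we construct a CG of layered treewidth at most 3 and treewidth at most $6k+9$ on which every ADG of in-degree at most $k$ has, for some two-action game, a strict local optimum earning at most a $\delta$ fraction of the optimal payoff. Large degrees are essential to this example. On CGs of bounded degree that have bounded layered treewidth or exclude a fixed minor, an in-degree independent of the number of agents guarantees a $1-\varepsilon$ fraction. On the lattice of side $m$ and fixed dimension $D\ge2$, the least sufficient in-degree is $\Theta(\min\{m,1/\varepsilon\}^{D-1})$. We also determine exactly how discounting magnifies the worst-case loss when the Q-functions have nonnegative CG decompositions.

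## 1 INTRODUCTION

An action-dependent policy lets each agent observe the actions of some earlier agents, namely its parents in an action dependency graph (ADG). Ding et al. [2026] defined $G_d$-local optimality, which describes the fixed points of policy iteration under an ADG $G_d$. They proved that local optima are global whenever $G_d$ contains a suitably oriented chordal completion of the coordination graph (CG). The best such construction has in-degree equal to the treewidth of the CG.

Policy tables grow exponentially with the in-degree, and treewidth is large even for simple networks. An $m\times m$ road grid, as used in their experiments, has treewidth $m$. It is therefore natural to ask for an approximate form of their theorem: how many parents ensure that every local optimum earns a $1-\varepsilon$ fraction of the optimum?

On a complete CG nothing can be saved, since omitting any CG edge destroys every guarantee (Lemma 5.3). The question is substantial on sparse CGs, where approximate optimization is often easy. The difficulty is that a deviation is no longer a local move. It propagates through the ADG, and the agents who react to it may not see its cause. We show that such reactions can be harmful under every ADG of small in-degree, and we identify geometric conditions under which they can be controlled.

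Throughout, policies are deterministic and local payoffs are nonnegative. Except in Proposition 4.2, the ADG is fixed before the payoffs are known. Our contributions are the following.

(i) We construct sparse CGs on which in-degree $6k+9$ guarantees exact optimality, while the best guarantee at in-degree $k$ is arbitrarily close to zero (Theorem 4.1). The bound covers every ordering of the agents and every choice of parents.

(ii) We give an ADG design that is near-optimal without being compatible with the CG. Its in-degree is independent of the number of agents on every bounded-degree class of finite asymptotic dimension, including bounded-degree planar graphs (Theorem 5.1 and Corollary 5.2).

(iii) We prove that this design has optimal in-degree on lattices, up to a factor depending on the dimension (Theorem 5.4). We extend the bounds to discounted problems whose Q-functions have nonnegative CG decompositions (Theorem 5.5).

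## 2 RELATED WORK

**Action-dependent policy.** Fully auto-regressive policies admit global optimality guarantees [Bertsekas, 2021], and Chen and Zhang [2023] prove convergence to Nash equilibria under general dependency graphs. The closest work is Ding et al. [2026], whose model we adopt. Their guarantee is exact and concerns compatible ADGs. Other recent work studies the expressive power of action dependencies in cooperative learning [Gupta et al., 2026] and in linear quadratic control [Liu et al., 2026]. We know of no published trade-off between in-degree and the approximation ratio of $G_d$-locally optimal policies.

**Quality of local optima.** Payoff-independent ratios under nonnegative payoffs are standard in distributed constraint optimization [Pearce and Tambe, 2007, Vinyals et al., 2011]. Local updates also give near-optimal solutions on graphs of polynomial growth [Jung et al., 2009]. In these models a group deviates while all other agents keep their actions, so no reaction propagates. Grimsman et al. [2022] study information constraints in valid utility games. Hutchcroft et al. [2026] relate network geometry to coordination through local communication.

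**Graph structure.** We use the fill paths of Rose et al. [1976], whose bounded-length version defines strong coloring numbers [Kierstead and Yang, 2003]. Micek and Ueckerdt [2026] determined the order of these numbers for lattices, and the counting step of our lattice lower bound is theirs. Averaging over cuts comes from Baker [1994]. Our partitions are those of Gromov's asymptotic dimension, for which we rely on Bonamy et al. [2024].

## 3 PRELIMINARY

We consider a finite multi-agent Markov decision process (MAMDP) $\langle\mathcal N,\mathcal S,\mathcal A,P,r,\gamma\rangle$, with $n$ agents, $\mathcal A=\prod_i\mathcal A_i$ and $\gamma\in[0,1)$. The value functions $V^\pi$, $Q^\pi$ and $V^*$ have their usual meanings.

An ADG $G_d$ is any directed acyclic graph on $\mathcal N$. Once it is chosen, we number the agents in a topological order. Agent $i$ has parents $N_d(i)$ and a policy $\pi_i(s,a_{N_d(i)})\in\mathcal A_i$. The *in-degree* of $G_d$ is $\max_i|N_d(i)|$.

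At a given state, $\pi[a_C]$ denotes the joint action obtained by holding the agents of $C$ at $a_C$ while the others follow $\pi$. In particular, $\pi[\varnothing]$ is the joint action actually played.

**Definition 3.1** ($G_d$-locally Optimal; Ding et al., 2026)**.** A policy $\pi$ is $G_d$-locally optimal if, for all $s$, $i$, $a_{N_d(i)}$ and $a_i$,

$$Q^\pi\big(s,\pi[a_{N_d(i)}]\big)\ \ge\ Q^\pi\big(s,\pi[a_{N_d(i)},a_i]\big).\tag{1}$$

We call it *strict* if equality holds only for $a_i=\pi_i(s,a_{N_d(i)})$.

The $G_d$-locally optimal policies are exactly the fixed points of Algorithm 1 of Ding et al. Until Section 5.3 we take one state and $\gamma=0$, so that $Q^\pi$ is a payoff function $f$.

### 3.1 COORDINATION GRAPH

A *nonnegative game* on a CG $G_c=(\mathcal N,\mathcal E_c)$ consists of finite action sets and a payoff

$$f(a)=\sum_{i\in\mathcal N}f_i(a_i)+\sum_{(i,j)\in\mathcal E_c}f_{ij}(a_i,a_j),\qquad f_i,f_{ij}\ge0.$$

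We write $f^*=\max_a f(a)$. Adding constants makes any polymatrix game nonnegative without changing its local optima. The convention fixes the baseline against which ratios are measured.

**Definition 3.2** (Guarantee)**.** The guarantee $\rho(G_c,G_d)$ is the infimum of $f(\pi[\varnothing])/f^*$ over all nonnegative games on $G_c$ with $f^*>0$ and all their $G_d$-locally optimal policies. We let $k_\varepsilon(G_c)$ be the least in-degree of an ADG with guarantee at least $1-\varepsilon$.

Corollary 4.6 of Ding et al. [2026], applied to an optimal chordal completion, gives

$$k_0(G_c)\le\operatorname{tw}(G_c).\tag{2}$$

### 3.2 NOTATIONS

We write $N_d[i]=N_d(i)\cup\{i\}$. Distances and balls are taken in $G_c$.

A *fill path* from $j$ to $i<j$ is a path of $G_c$ whose interior agents are all greater than $j$. Let $F(j)$ be the set of agents reached from $j$ by fill paths, and $F_L(j)$ the set reached by fill paths of at most $L$ edges.

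A *layering* assigns integers to vertices so that adjacent vertices differ by at most one. A graph has *layered treewidth* at most $w$ if it has a layering and a tree decomposition in which each bag contains at most $w$ vertices of each layer. Planar graphs have layered treewidth at most 3 [Dujmović et al., 2017]. A graph is *3-degenerate* if, in some ordering, each vertex has at most three earlier neighbors.

## 4 A TREEWIDTH BARRIER

### 4.1 SPARSE CGs WITHOUT SPARSE ADGs

Our first result shows that (2) cannot be improved by more than a constant factor on graphs of layered treewidth 3, however weak the requested guarantee.

**Theorem 4.1** (Treewidth Barrier, proof in Appendix A)**.** *For every integer $k\ge1$ and every $\delta>0$, there is a 3-degenerate CG $G_c$, of layered treewidth at most 3 and treewidth at most $6k+9$, with the following property. For every ADG $G_d$ of in-degree at most $k$, there are a nonnegative game on $G_c$, with two actions per agent and $f^*>0$, and a strict $G_d$-locally optimal policy $\pi$ such that $f(\pi[\varnothing])\le\delta f^*$.*

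*Proof Sketch.* Many *sources* can each earn one unit by deviating. A deviation raises an alarm on $2k+3$ disjoint *tracks*, and the team loses two units if a majority of the tracks deliver an alarm. This one penalty deters all the sources.

The agents on the tracks share the team's payoff, so they would suppress a harmful alarm if they could. Under (1), however, none of them is ever pivotal. An agent who sees a deviating source expects at least $k+2$ alarms, whatever it does. An agent who sees no deviating source expects at most $k+1$.

Finally, we replicate this network along a highly branching tree. Every ADG of in-degree $k$ must then either omit a CG edge or orient some copy in the intended direction. □

Behavior sustained by making every participant non-pivotal is familiar from voting theory [Dal Bó, 2007]. Here a bound on the in-degree is enough to sustain it in a common-payoff game. Since the local optimum is strict, it survives all sufficiently small perturbations of the payoffs.

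### 4.2 PAYOFF-DEPENDENT ADGs

The games in Theorem 4.1 are easy to approximate. Baker's method even supplies a good ADG once the payoffs are known.

**Proposition 4.2** (Proof in Appendix A)**.** *Let $G_c$ have layered treewidth at most $w$, and let $q\ge1$ be an integer. There are $q$ ADGs of in-degree less than $2wq$ such that, for each nonnegative game on $G_c$, at least one of them makes every local optimum earn at least $(1-2/q)f^*$.*

The barrier therefore comes from committing to one ADG on the basis of the CG, as (2) does. The possibility of reducing treewidth by deleting a small share of the edges does not remove it.

## 5 ADG WITH NEAR-OPTIMALITY GUARANTEE

### 5.1 NESTED CLUSTERS

We now construct a single ADG that works for all payoffs. A set $W$ of agents moves first, in clusters, and the remaining agents perform exact elimination.

**Theorem 5.1** (Near-Optimality of Nested Clusters, proof in Appendix B)**.** *Let $\kappa,\ell\ge1$ be integers. Suppose that $\mathcal N$ is partitioned so that every ball of radius $2\kappa\ell$ meets at most $\kappa$ parts. Let $W\subseteq\mathcal N$ contain at most $b$ agents of each part. Suppose that the agents outside $W$ can be numbered after those of $W$ so that $|F(j)|\le b'$ for all $j\notin W$. Then some ADG of in-degree at most $\max\{\kappa b,b'\}$ satisfies*

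$$\rho(G_c,G_d)\ge1-4\kappa^\kappa/\ell.$$

*Proof Sketch.* We label each agent of $W$ by a set of at most $\kappa$ parts, so that nearby agents have nested labels. Each agent observes the earlier agents whose labels are contained in its own. A cluster of equally labeled agents is then far from every earlier cluster that it cannot observe. Exchanging two joint actions across a cheap cut bounds the cost of mispredicting such clusters. Errors pass from larger labels to smaller ones, but the label sizes limit how often each error is counted. □

A class of graphs has *asymptotic dimension* at most $\kappa-1$ if, for every $R$, its graphs can be partitioned into sets of uniformly bounded diameter so that each ball of radius $R$ meets at most $\kappa$ parts. Classes that exclude a fixed minor, and classes of bounded layered treewidth, have asymptotic dimension at most 2 [Bonamy et al., 2024, Theorems 1.1 and 1.5 and Section 1.8].

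Under a degree bound, parts of bounded diameter have bounded size. Taking $W=\mathcal N$ and $\ell=\lceil4\kappa^\kappa/\varepsilon\rceil$ gives the following.

**Corollary 5.2.** *For every $\varepsilon>0$, the quantity $k_\varepsilon$ is bounded on every class of CGs with bounded degree and finite asymptotic dimension. This includes bounded-degree classes that exclude a fixed minor or have bounded layered treewidth.*

In particular, for any fixed $\delta<1$, the degrees in Theorem 4.1 must grow with $k$.

### 5.2 TIGHT BOUNDS ON LATTICES

A near-optimal ADG must contain an edge for every short fill path.

**Lemma 5.3** (Proof in Appendix C)**.** *Let $L\ge1$. If $F_L(j)\not\subseteq N_d(j)$ for some $j$, then $\rho(G_c,G_d)\le1-1/L$. A game with two actions per agent witnesses this bound.*

Let $\Lambda_m^D$ be the nearest-neighbor graph on $\{1,\dots,m\}^D$.

**Theorem 5.4** (Optimal In-Degree on Lattices, proof in Appendix C)**.** *For all $D\ge2$, $m\ge2$ and $\varepsilon\in(0,1)$,*

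$$k_\varepsilon(\Lambda_m^D)=\Theta_D\big(\min\{m,1/\varepsilon\}^{D-1}\big),$$

*where the implied constants depend only on $D$. The upper bound holds for arbitrary finite action sets, and the lower bound holds already for two actions.*

On large square grids, $\Theta(1/\varepsilon)$ parents are thus necessary and sufficient. The constants in our upper bound are large, and we have not optimized them.

### 5.3 DISCOUNTED PROBLEMS

Call a MAMDP *nonnegative on $G_c$* if every $Q^\pi(s,\cdot)$ is a nonnegative game on $G_c$. This holds, for example, when every $r(s,\cdot)$ and every $P(s'\mid s,\cdot)$ is such a game.

**Theorem 5.5** (Exact Effect of Discounting, proof in Appendix C)**.** *Fix $G_c$, $G_d$ and $\gamma$, and let $\rho=\rho(G_c,G_d)$. Over all MAMDPs that are nonnegative on $G_c$ with $V^*\ne0$, and all their $G_d$-locally optimal policies,*

$$\sup\frac{\|V^*-V^\pi\|_\infty}{\|V^*\|_\infty}=\frac{1-\rho}{1-\gamma\rho}.$$

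*Consequently, for $D,m\ge2$ and $\varepsilon\in(0,1/2]$, the least in-degree that keeps this relative loss at most $\varepsilon$ on $\Lambda_m^D$ is*

$$\Theta_D\Big(\min\Big\{m,\frac1{(1-\gamma)\varepsilon}\Big\}^{D-1}\Big).$$

## 6 CONCLUSION

For ADGs chosen from the CG alone and nonnegative payoffs, accepting a small loss replaces the side length of a large lattice by $1/\varepsilon$, and this is optimal. On other sparse CGs, accepting even an almost total loss saves only a constant factor over treewidth.

Our lower bounds concern the worst fixed point of policy iteration. They do not describe its behavior from a random initialization, and the graphs in Theorem 4.1 are very large. We leave open whether $k_\varepsilon$ is bounded on all planar graphs, and whether it is bounded on all graphs of a given maximum degree.

## A PROOF OF THE BARRIER

### Proof of Theorem 4.1

Set $K=2k+3$, choose an integer $M>(k+1)(12K^2+2)/\delta$, and put $T=M+K$.

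**Step 1: The template.** We define a graph $\Gamma$ whose vertices have *times* and *inputs*. There are three kinds of vertices.

- The *source* $x_p$, for $1\le p\le M$, has time $p$ and no inputs.
- The *relay* $v_{t,j}$, for $1\le t\le T$ and $1\le j\le K$, has time $t$. Its inputs are $v_{t-1,j}$ and $x_{t-j}$, whenever these exist. The relays with second index $j$ form *track* $j$. Every source $x_p$ feeds every track $j$, at the relay $v_{p+j,j}$.
- The *gate* $v_{t,j}$, for $T<t\le T+K$ and $1\le j\le K$, has time $t$. For each $j<K$ with $j\equiv t-T\pmod 2$, the gates $v_{t,j}$ and $v_{t,j+1}$ both have inputs $v_{t-1,j}$ and $v_{t-1,j+1}$. Their intended values are the minimum and the maximum of these inputs, respectively. Every other gate $v_{t,j}$ is intended to copy its single input $v_{t-1,j}$.

The gates form the odd-even transposition network, which sorts $K$ values in $K$ rounds [Knuth, 1998, Section 5.3.4]. If all gates take their intended values, the gate $o=v_{T+K,k+2}$ therefore equals the majority of the bits at $v_{T,1},\dots,v_{T,K}$.

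The edges of $\Gamma$ join each vertex to its inputs, and join the two inputs of each two-input gate. Every input has a strictly smaller time than the vertex it feeds.

**Step 2: The CG.** Take a rooted tree with levels $0,\dots,T+K$, in which each non-leaf node has $k|\Gamma|+1$ children. Here $|\Gamma|$ is the number of vertices of $\Gamma$. Each node at level $t$ hosts a new copy of every template vertex of time $t$. These copies are the agents.

Join two agents if their template vertices are adjacent and their host nodes lie on a common root-to-leaf path. This defines $G_c$. Each root-to-leaf path carries a copy of $\Gamma$.

An agent has at most two neighbors at smaller levels and at most one at its own level. Hence $G_c$ is 3-degenerate.

Place the copies of $x_p$ in layer $p$, and those of $v_{t,j}$ in layer $\min\{t,T\}-j$. The ends of each edge differ by at most one layer.

The bag of a node at level $t$ consists of those agents on its path to the root that are copies of

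$$v_{t-1,1},\dots,v_{t-1,K},\qquad v_{t,1},\dots,v_{t,K},\qquad x_{t-K},\dots,x_t,$$

ignoring indices that are out of range. Each edge lies in the bag at the host of its deeper endpoint. A relay or gate occurs in the bags of its host and the host's children. A source occurs in the bags of its host and the descendants within $K$ levels. Thus the bags form a tree decomposition.

Its width is at most $3K=6k+9$. Each of the three displayed lists meets a layer at most once, so the layered treewidth is at most 3.

**Step 3: Finding an oriented copy.** Let $G_d$ have in-degree at most $k$. Descend from the root as follows. The agents at the nodes chosen so far have at most $k|\Gamma|$ parents in total, so we can move to a child hosting none of those parents. We obtain a copy of $\Gamma$ with the property that

$$\text{no agent of the copy has a parent in the copy with a larger time.}\tag{3}$$

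From now on, sources, relays and gates refer to this copy.

Suppose that some input $u$ of an agent $v$ is not a parent of $v$. By (3), neither is a parent of the other. Take

$$f(a)=a_ua_v+\eta\sum_i(1-a_i)$$

with binary actions and $\eta>0$. The policy that always plays 0 is a strict local optimum. It earns $n\eta$, while $f^*\ge1$, so a small $\eta$ proves the theorem in this case. We may therefore assume that all inputs are parents.

Greedy coloring in topological order colors $G_d$ properly with $k+1$ colors. Hence there is a set $X$ of at least $M/(k+1)$ sources, none of which is a parent of another. Call these sources *active*. Call all other sources, and all agents outside the copy, *idle*. Delete the idle sources from the input lists of the relays.

**Step 4: The game and the policy.** All actions are bits. A minimum gate with action $a$ and input actions $y,z$ contributes the payoff

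$$3\,[(1-yz)+2ay+2az+3(1-a)],$$

an affine form of the penalty of Rosenberg [1975]. A maximum gate contributes the same expression with all three bits complemented. A copying gate contributes 12 if it agrees with its input and 0 otherwise.

In each case, the contribution $\phi_g$ of gate $g$ is a sum of nonnegative terms on vertices and edges of $G_c$. It equals 12 when $g$ takes its intended value and is at most 9 otherwise. Define

$$f(a)=\sum_{x\in X}a_x+\sum_{g\text{ gate}}\phi_g(a)+2(1-a_o).$$

Under $\pi$, sources and idle agents always play 0. A relay plays 1 exactly when one of its inputs is 1. A gate plays its intended value. Then

$$f(\pi[\varnothing])=12K^2+2<\delta|X|\le\delta f^*.\tag{4}$$

*Claim.* Hold a set $C$ of at most $k+1$ agents, containing no gate, at arbitrary actions $a_C$. Then $o$ plays 1 in $\pi[a_C]$ if and only if some active source in $C$ is held at 1.

Indeed, at least $k+2$ tracks avoid $C$. If an active source is held at 1, all these tracks end in 1. Otherwise they all end in 0. They form a majority, and all gates take their intended values. This proves the claim.

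We now check (1), for arbitrary actions of the parents.

- *An active source $x$.* By (3), the claim applies to $C=N_d[x]$. No parent of $x$ is an active source. Playing 0 thus gives $12K^2+2$, and playing 1 gives $12K^2+1$.
- *A relay $v$.* By (3), the claim applies to $C=N_d[v]$, so the action of $o$ does not depend on $a_v$. Neither do the actions of the sources, and every gate contributes 12. Both actions give the same payoff.
- *A gate $g$.* Gates outside $N_d[g]$ contribute 12 whatever $g$ does. Gates in $N_d(g)$ precede $g$ in the topological order, as do their inputs, so their contributions do not depend on $a_g$. The sources are also unaffected. A deviation loses at least 3 in $\phi_g$ and gains at most 2 in the last term of $f$.
- *An idle agent.* Its action affects neither the payoff nor any other action.

Hence $\pi$ is $G_d$-locally optimal, with margin at least 1 at active sources and gates.

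**Step 5: Strictness.** Let $0<\eta<1$. For each idle agent $i$, add $\eta(1-a_i)$ to $f$. For each relay $v$ of time $t$, add

$$\eta^t\Big(\tfrac12(1-a_v)+a_v\sum_{u\text{ input of }v}a_u\Big).$$

The result is still a nonnegative game on $G_c$, and idle agents now strictly prefer 0.

A deviating relay of time $t$ loses at least $\eta^t/2$ in its own new term. The only other new terms that can change belong to later relays on its track, and their total change is at most $2T\eta^{t+1}$. For sufficiently small $\eta$, every relay therefore strictly prefers its prescribed action. The positive margins of the sources and gates persist, and so does the strict inequality $f(\pi[\varnothing])<\delta f^*$ from (4). □

### Proof of Proposition 4.2

Fix a layering that witnesses layered treewidth at most $w$. For $0\le t<q$, let $E_t$ contain the edges between layers $i$ and $i+1$ for all $i\equiv2t\pmod{2q}$. Deleting $E_t$ separates $G_c$ into blocks of at most $2q$ layers, each of treewidth less than $2wq$. The $t$-th ADG is the disjoint union of the ADGs that (2) provides for these blocks.

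Let $c_t$ be the maximum, over joint actions, of the total payoff on $E_t$. Edges in different sets $E_t$ share no endpoints, so these maxima can be attained simultaneously. Hence $\sum_tc_t\le f^*$. Choose $t$ with $c_t\le f^*/q$.

Let $x$ be the outcome of a local optimum under the $t$-th ADG, and let $z$ maximize $f$. Holding agents of a block $B$ fixed changes no action outside $B$. The policy on $B$ is therefore locally optimal for $f(\cdot,x_{\mathcal N\setminus B})$, a game on $G_c[B]$. By the choice of the ADG, $x_B$ maximizes this function.

By nonnegativity, the payoff of $x$ inside $B$ and on the edges leaving $B$ is at least the payoff of $z$ inside $B$. Summing over the blocks gives $f(x)+c_t\ge f^*-c_t$. □

## B PROOF OF NEAR-OPTIMALITY

The first lemma is the backward induction of Ding et al. [2026], stopped early.

**Lemma B.1.** *Suppose that $F(j)\subseteq N_d(j)$ for all $j>t$. Whatever the policies of the agents $\le t$, the agents $>t$ have policies satisfying (1). For any such policies,*

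$$f(\pi[a_{\le t}])=\max_{a_{>t}}f(a_{\le t},a_{>t})\qquad\text{for all }a_{\le t}.$$

*Proof.* We use backward induction on $j>t$. Assume that the agents after $j$ complete every prefix $a_{\le j}$ optimally, which is vacuous for $j=n$.

Let $H$ be the component of $j$ in the subgraph of $G_c$ induced by the agents $\ge j$. The neighbors of $H$ outside $H$ are exactly $F(j)$. Separating the payoff terms that involve $H$ from the others gives

$$\max_{a_{>j}}f(a)=\psi(a_j,a_{F(j)})+\chi(a_{<j})$$

for some functions $\psi$ and $\chi$.

In condition (1) for agent $j$, the earlier actions do not depend on $a_j$, and those of $F(j)$ are among the fixed ones. So (1) holds at $j$ exactly when $\pi_j$ always maximizes $\psi(\cdot,a_{F(j)})$. Such a policy exists. With any such policy, the agents $\ge j$ complete every prefix $a_{<j}$ optimally. □

We now work under the hypotheses of Theorem 5.1.

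**Lemma B.2.** *Each agent $v$ can be given a label $\sigma(v)$, consisting of at most $\kappa$ parts and including its own part, so that any two agents at distance at most $2\ell$ have labels comparable under inclusion.*

*Proof.* Let $S_v(t)$ be the set of parts meeting the ball of radius $2t\ell$ around $v$. The sets $S_v(0)\subseteq\dots\subseteq S_v(\kappa)$ have sizes between 1 and $\kappa$. Hence $S_v(t_v)=S_v(t_v+1)$ for some $t_v<\kappa$. Let $\sigma(v)$ be this set.

If $\operatorname{dist}(u,v)\le2\ell$ and $t_u\le t_v$, then $\sigma(u)=S_u(t_u)\subseteq S_v(t_v+1)=\sigma(v)$. □

**The ADG.** Number the agents of $W$ by nondecreasing label size. Keep the given numbering of the other agents, whose sets $F(j)$ are unaffected. Set

$$N_d(j)=\begin{cases}\{i<j:\sigma(i)\subseteq\sigma(j)\},&j\in W,\\ F(j),&j\notin W.\end{cases}$$

Every parent of $j\in W$ lies in $W$ and in a part belonging to $\sigma(j)$. The in-degree is therefore at most $\max\{\kappa b,b'\}$.

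Below, a *label* means a label of some agent of $W$. Each label $\sigma$ divides the agents into four sets:

- the *cluster* $C_\sigma$, consisting of the agents of $W$ labeled $\sigma$;
- $A_\sigma$, the agents of $W$ whose labels are proper subsets of $\sigma$;
- $O_\sigma$, the agents of $W$ whose labels are incomparable with $\sigma$;
- $Z_\sigma$, the agents of $W$ whose labels are proper supersets of $\sigma$, together with $\mathcal N\setminus W$.

Fix a nonnegative game $f$ and a $G_d$-locally optimal policy $\pi$. Given actions $\alpha$ on $A_\sigma$, the policy determines actions $\mu_\sigma(\alpha)$ on $C_\sigma$.

Let $h_\sigma(\alpha,z,\omega)$ be the maximum of $f$ over the actions of $Z_\sigma$, when $A_\sigma$, $C_\sigma$ and $O_\sigma$ play $\alpha$, $z$ and $\omega$. Define the *regret* of the cluster by

$$e_\sigma=\max_{\alpha,z,\omega}\big[h_\sigma(\alpha,z,\omega)-h_\sigma(\alpha,\mu_\sigma(\alpha),\omega)\big]\ \ge0.$$

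**Lemma B.3.** *Let $\mathcal L$ be a family of labels such that $\tau\in\mathcal L$ and $\tau\subseteq\tau'$ imply $\tau'\in\mathcal L$ for every label $\tau'$. Put $Z=(\mathcal N\setminus W)\cup\bigcup_{\tau\in\mathcal L}C_\tau$. If every agent of $Z$ follows $\pi$ in a joint action $x$, then*

$$f(x)\ge\max_{a_Z}f(a_Z,x_{\mathcal N\setminus Z})-\sum_{\tau\in\mathcal L}e_\tau.$$

*Proof.* Start with a joint action $y$ attaining the maximum, and process the labels $\tau\in\mathcal L$ by nondecreasing size. We maintain that $y$ agrees with $x$ outside $Z$ and on all processed clusters.

When $\tau$ is reached, $y$ and $x$ agree on $A_\tau$, so $x_{C_\tau}=\mu_\tau(y_{A_\tau})$. Replace $y_{C_\tau}$ by $x_{C_\tau}$ and reoptimize over $Z_\tau$. By definition, this decreases $f(y)$ by at most $e_\tau$. The set $Z_\tau$ lies in $Z$ and avoids all processed clusters, so the invariant is preserved.

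At the end $y_W=x_W$, and Lemma B.1 gives $f(x)\ge f(y)$. □

Let $B_\sigma$ be the set of agents within distance $\ell$ of $C_\sigma$. Let $c_\sigma$ be the maximum, over joint actions, of the total payoff on the edges inside $B_\sigma$.

By Lemma B.2, $B_\sigma$ avoids $O_\sigma$. Distinct labels of equal size are incomparable, so their sets $B_\sigma$ are disjoint. The corresponding maxima can be attained simultaneously, and nonnegativity gives

$$\sum_{|\sigma|=p}c_\sigma\le f^*\qquad(1\le p\le\kappa).\tag{5}$$

**Lemma B.4.** *Every label $\sigma$ satisfies $e_\sigma\le2c_\sigma/\ell+\sum_{\tau\supsetneq\sigma}e_\tau$.*

*Proof.* Fix $\alpha,z,\omega$, and write $h=h_\sigma$ and $\mu=\mu_\sigma(\alpha)$.

The parents of an agent of $C_\sigma$ are exactly $A_\sigma$ and the earlier agents of $C_\sigma$. Applying (1) to the agents of the cluster in turn gives

$$f(\pi[\alpha])\ge f(\pi[\alpha,z_1])\ge f(\pi[\alpha,z_1,z_2])\ge\dots\ge f(\pi[\alpha,z]).$$

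All parents of agents of $O_\sigma$ lie in $A_\sigma\cup O_\sigma$. Hence $O_\sigma$ plays the same actions, say $\beta$, in $\pi[\alpha]$ and in $\pi[\alpha,z]$. Apply Lemma B.3 to $\pi[\alpha,z]$ with $\mathcal L=\{\tau:\tau\supsetneq\sigma\}$. We obtain

$$h(\alpha,\mu,\beta)\ge f(\pi[\alpha])\ge f(\pi[\alpha,z])\ge h(\alpha,z,\beta)-\sum_{\tau\supsetneq\sigma}e_\tau.\tag{6}$$

It remains to pass from the predicted actions $\beta$ to the arbitrary actions $\omega$. Let $y$ and $y'$ be joint actions attaining $h(\alpha,z,\omega)$ and $h(\alpha,\mu,\beta)$.

For $0\le t<\ell$, consider the edges joining distance $t$ from $C_\sigma$ to distance $t+1$. These $\ell$ edge sets are disjoint and lie inside $B_\sigma$. For some $t$, the payoffs of $y$ and $y'$ on the $t$-th set therefore sum to at most $2c_\sigma/\ell$.

Exchange the actions of $y$ and $y'$ on all agents within distance $t$ of $C_\sigma$. The sum of the two payoffs changes only on the chosen edges, where the new terms are nonnegative. The exchanged region contains $C_\sigma$ and avoids $O_\sigma$, and both joint actions equal $\alpha$ on $A_\sigma$. Thus

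$$h(\alpha,\mu,\omega)+h(\alpha,z,\beta)\ge h(\alpha,z,\omega)+h(\alpha,\mu,\beta)-2c_\sigma/\ell.\tag{7}$$

Combining (6) and (7), and maximizing over $\alpha,z,\omega$, proves the lemma. □

### Proof of Theorem 5.1

Iterating Lemma B.4 bounds $e_\sigma$ by a sum over all chains of labels $\sigma\subsetneq\dots\subsetneq\tau$, including the chain consisting of $\sigma$ alone. A chain with largest member $\tau$ contributes $2c_\tau/\ell$.

If $|\tau|=p$, at most $p^p$ chains of nonempty sets end at $\tau$. Indeed, such a chain is determined by recording, for each element of $\tau$, the position of the first set containing it. Lemma B.3 for the family of all labels, together with (5), now gives

$$f^*-f(\pi[\varnothing])\le\sum_\sigma e_\sigma\le\frac2\ell\sum_{p=1}^{\kappa}p^p\sum_{|\tau|=p}c_\tau\le\frac{4\kappa^\kappa}{\ell}f^*.\qquad\square$$

## C PROOF OF THE TIGHT BOUNDS

### Proof of Lemma 5.3

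Among all fill paths from an agent $j$ to an agent $i\notin N_d(j)$, choose a shortest one. Let its length be $p\le L$. Use binary actions. Each edge of the path pays 1 if both ends play 1, pays $(p-1)/p$ if both play 0, and pays 0 otherwise. There are no other payoffs.

An assignment with a disagreeing edge earns at most $p-1$. The all-zero assignment earns $p-1$, as does the assignment in which only one endpoint of the path plays 0. The all-one assignment earns $p$. The maximum over the interior actions is therefore

$$p-1+a_ia_j.\tag{8}$$

Regard the path, with all other agents isolated, as the CG of this game. In that CG, every fill path from an interior agent has length less than $p$. By minimality, it ends at a parent of that agent. So Lemma B.1 applies with $t=j$. Give the agents after $j$ the policies it provides, and let the agents $\le j$ always play 0.

When (1) is tested for an agent $\le j$, the payoff is (8). Agents other than $i$ and $j$ cannot affect it. Neither of $i,j$ is a parent of the other, so each expects the other to play 0 and is indifferent. The policy is thus locally optimal, and its ratio is $(p-1)/p\le1-1/L$. □

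### Proof of Theorem 5.4

**Upper bound.** In the lexicographic numbering of a box with sides at most $u$, adjacent vertices differ by at most $u^{D-1}$ positions. Each member of $F(j)$ precedes $j$ and has a neighbor $\ge j$, so $|F(j)|\le u^{D-1}$ within such a box. Lemma B.1 with $t=0$ gives $k_\varepsilon\le m^{D-1}$.

For the bound in terms of $\varepsilon$, put

$$\kappa=2^D,\qquad\ell=\lceil4\kappa^\kappa/\varepsilon\rceil,\qquad u=4\kappa\ell+1.$$

Partition the points $v$ according to $(\lfloor v_1/u\rfloor,\dots,\lfloor v_D/u\rfloor)$. A ball of radius $2\kappa\ell$ spans at most $u$ consecutive values in each coordinate, so it meets at most $\kappa$ parts. Let $W$ be the set of points with a coordinate divisible by $u$. Each part contains at most $b=Du^{D-1}$ of them.

The components left after deleting $W$ are boxes with sides less than $u$. Number them after $W$, one box at a time, each lexicographically. For $j$ in such a box, $F(j)$ contains at most $u^{D-1}$ points of the box and at most $2Du^{D-1}$ points of $W$ adjacent to the box, and nothing else. Theorem 5.1 with $b'=(2D+1)u^{D-1}$ gives $k_\varepsilon=O_D(\varepsilon^{-(D-1)})$.

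**Lower bound.** We first show that, for $2\le q\le m$ and $L=3D(q-1)$, every numbering of the agents has some $j$ with

$$|F_L(j)|+1\ge q^{D-1}/(4D).\tag{9}$$

Up to constants, this is Theorem 1 of Micek and Ueckerdt [2026]. We include a version of their argument for completeness.

For $x,y\in\{1,\dots,q\}^D$, let $\Pi(x,y)$ be the path from $x$ to $y$ that corrects the coordinates in order. Its length is at most $D(q-1)$. If a given vertex lies on its $p$-th segment, then $y_1,\dots,y_{p-1}$ and $x_{p+1},\dots,x_D$ are determined. Each vertex thus lies on $\Pi(x,y)$ for at most $Dq^{D+1}$ ordered pairs $(x,y)$.

Call $x$ *$t$-good* if, for more than $q^D/2$ points $y$, the path $\Pi(x,y)$ contains only agents $\ge t$. Let $j$ be the largest $t$ for which a $t$-good point exists. Fix a $j$-good point $x$, and let $Y$ be the corresponding set of points $y$. Since $x$ is not $(j+1)$-good, agent $j$ lies on $\Pi(x,y_0)$ for some $y_0\in Y$.

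No $y\in Y$ is $(j+1)$-good. Hence, for at least $q^{2D}/4$ pairs $(y,y')$ with $y\in Y$, the path $\Pi(y,y')$ contains an agent $\le j$. Let $i$ be the first such agent on one of these paths.

Walk from $j$ to $x$ along $\Pi(x,y_0)$, then to $y$ along $\Pi(x,y)$, and then to $i$ along $\Pi(y,y')$. This walk has length at most $L$, and all its vertices before the last are $\ge j$. If $i\ne j$, removing cycles leaves a fill path. So $F_L(j)\cup\{j\}$ meets $\Pi(y,y')$ for all these pairs. Dividing their number by $Dq^{D+1}$ proves (9).

Now let $G_d$ have in-degree $k$ and guarantee at least $1-\varepsilon>0$. Lemma 5.3 with $L=1$ gives $k\ge1$. Put $q=\min\{m,\lceil1/(3D\varepsilon)\rceil\}$. If $q\ge2$, then $L=3D(q-1)<1/\varepsilon$, so Lemma 5.3 gives $F_L(j)\subseteq N_d(j)$ for all $j$. By (9),

$$2k\ge k+1\ge q^{D-1}/(4D).$$

This inequality also holds when $q=1$. Since $q\ge\min\{m,1/\varepsilon\}/(3D)$, the lower bound follows. Only two-action games were used. □

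### Proof of Theorem 5.5

Let $\Delta=\|V^*-V^\pi\|_\infty$. At each state, $\pi$ is locally optimal for the nonnegative game $Q^\pi(s,\cdot)$. Hence

$$V^\pi(s)\ge\rho\max_aQ^\pi(s,a)\ge\rho\,(V^*(s)-\gamma\Delta).$$

It follows that $\Delta\le(1-\rho)\|V^*\|_\infty+\gamma\rho\Delta$, which is the upper bound.

Conversely, take a nonnegative game scaled so that $f^*=1$, with a locally optimal policy $\pi$ of value $v$. Build a MAMDP with a state $s$ and an absorbing state of reward zero. At $s$, the joint action $a$ earns $f(a)$ and remains at $s$ with probability $f(a)$.

For every policy $\pi'$, we have $Q^{\pi'}(s,a)=(1+\gamma V^{\pi'}(s))f(a)$, and $Q^{\pi'}$ vanishes at the absorbing state. So this MAMDP is nonnegative on $G_c$, and $\pi$ remains locally optimal. Here

$$V^\pi(s)=\frac v{1-\gamma v},\qquad V^*(s)=\frac1{1-\gamma},$$

and the relative loss is $(1-v)/(1-\gamma v)$. Letting $v$ approach $\rho$ proves the equality.

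Finally, the worst relative loss is at most $\varepsilon$ exactly when

$$1-\rho\le\varepsilon':=\frac{(1-\gamma)\varepsilon}{1-\gamma\varepsilon}.$$

For $\varepsilon\le1/2$, we have $\varepsilon'<1$ and $(1-\gamma)\varepsilon\le\varepsilon'\le2(1-\gamma)\varepsilon$. Theorem 5.4, applied with $\varepsilon'$, completes the proof. □
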